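# A Coasian Limit for Time-Consistent Renewable Energy Subsidies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Stackelberg mean field game of Campi and Wu as the capacity adjustment cost $c$ tends to zero. We assume non-degenerate common noise, a bounded Lipschitz price that is non-increasing in capacity, and a subsidy cap above an explicit constant. Although the planner bears the full cost of her subsidies, we prove that without commitment she behaves in the limit as if she maximised total surplus, as the Coase conjecture would predict. For every classical solution of the extended Hamilton-Jacobi-Bellman (HJB) system, away from the terminal time, the subsidy converges to the Pigouvian subsidy and the capacity to its efficient level. The rate is $c^{1/4}$, which is always exact for the capacity and cannot be improved in general for the subsidy. We deduce an explicit lower bound on the limiting value of commitment. It is positive whenever the price depends on capacity, and exact when capacity is salvaged at its installation cost. In the latter case, the time-consistent subsidy can cost the planner arbitrarily many times more than no intervention.

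## 1 Introduction

Renewable plants last for decades, and each new plant lowers the price earned by those already built. The response to an installation subsidy therefore depends on the subsidies that investors expect later. This matters most for technologies that can be deployed quickly, since a change of policy then reaches the electricity price with little delay.

Campi and Wu [5], extending [1], describe such a market by a mean field game (MFG) with common noise. A planner subsidises or taxes installation so as to minimise the sum of her net expenditure and a penalty on the imbalance between supply and demand. Her policy is computed from an extended HJB system in the sense of [3]. In this paper, we ask what that policy does when the producers' adjustment cost is small, and whether it is then worth following.

Our starting point is that a planner who charges or pays for the right to install a long-lived asset is a durable goods monopolist. Coase [6] conjectured that such a seller loses her market power if she cannot commit. Gul, Sonnenschein and Wilson [10] proved this for stationary equilibria with frequent offers. Kahn [11] and Driskill [8] showed, in deterministic linear-quadratic models, that convex costs preserve some market power. With depreciation and no convex costs, Karp [12] found a family of Markov equilibria in which the conjecture fails. Stochastic models without adjustment costs are studied in [7, 18]. The model of [5] has depreciation, shocks and a nonlinear time-dependent price, so these results do not determine its limit.

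Control of forward-backward systems is time-inconsistent in general [19]. Equilibrium HJB equations with fixed coefficients are solved in [19] and, with controlled diffusion, in [16]. Optimal renewable subsidies under commitment are obtained in [9] for an MFG of entry times. That limited commitment can defeat investment policy is a theme of [13, 14]. We are not aware of an earlier convergence theorem for Markov equilibria of this kind under vanishing adjustment costs beyond the linear-quadratic case.

The difficulty is that the transport coefficients of the extended HJB system blow up as $c\to0$ and form a Jordan block. We use the common noise to control the off-diagonal term. The device is an exponential Lyapunov function, of the kind used for systems with quadratic growth [2, 20], which we evaluate along an auxiliary diffusion lying below the equilibrium capacity. The scale $c^{1/4}$ is familiar from single-agent problems with small quadratic costs [17].

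Under Assumptions 1 and 2, which require non-degenerate noise, a bounded Lipschitz non-increasing price and a sufficiently large cap, we obtain three results.

1. Away from the terminal time, every time-consistent subsidy converges to the Pigouvian one and the capacity to the efficient one, at the sharp rate $c^{1/4}$ (Theorem 6). The price need not be differentiable, and its slope need not be small.
2. The limiting value of commitment is at least an explicit constant, which is positive unless the price is independent of capacity. Equality holds when capacity is salvaged at cost (Theorem 7).
3. With salvage at cost and time-independent data, the ratio of the planner's cost to the cost of not intervening can be arbitrarily large (Corollary 8).

Section 2 sets out the model. Section 3 proves the limit theorem. Section 4 compares the time-consistent policy with commitment and with no intervention, and ends with a solar photovoltaic example.

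## 2 Model

### 2.1 The Planner's Problem

Fix $T>0$. Let $W$ be a Brownian motion, the common noise, with augmented filtration $(\mathcal F_t)$. Given a subsidy $v$, the mean capacity $X$ and the producers' marginal value of capacity $Y$ solve [5, Section 3.1]

$$
\begin{aligned}
dX_t&=(\alpha_t-\delta X_t)\,dt+\sigma\,dW_t, & X_0&=\xi_0,\qquad \alpha_t=\frac{Y_t-c_I+v_t}{2c},\\
dY_t&=\big(\delta Y_t+c_p-P(t,X_t)\big)\,dt+dM_t, & Y_T&=\gamma,
\end{aligned}\tag{1}
$$

where $M$ is a martingale. Here $\alpha$ is the installation rate and $c>0$ is the adjustment cost, called $c_a$ in [5]. The non-negative constants $\xi_0,\delta,c_p,c_I$ are the initial capacity, the decay rate, and the production and installation costs. We allow producers a salvage value $\gamma\ge0$ per unit of capacity at time $T$. The model of [5] is the case $\gamma=0$.

Given a deterministic demand $D$, the planner's cost is

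$$
J(v)=\mathbb E\int_0^T\big(\lambda(D_t-X_t)^2+\alpha_tv_t\big)\,dt .
$$

We write $\nu=\sigma^2/2$ and $p(t,x)=P(t,x)-c_p-\delta c_I$.

**Assumption 1.** We have $\sigma\ne0$ and $\lambda>0$, and $D$ is Lipschitz. The price $P:[0,T]\times\mathbb R\to[0,P_{cap}]$ is non-increasing in $x$ and Lipschitz in $(t,x)$ with constant $L$.

**Assumption 2.** Subsidies take values in $[-S,S]$, where $S>S_0:=|c_I-\gamma|+T\sup|p|$.

The backward equation is equivalent to

$$
Y_t-c_I=(\gamma-c_I)e^{-\delta(T-t)}+\mathbb E\Big[\int_t^Te^{-\delta(s-t)}p(s,X_s)\,ds\,\Big|\,\mathcal F_t\Big].\tag{2}
$$

Hence $|Y-c_I|\le S_0$, and Assumption 2 ensures that the planner can always choose the sign of $\alpha$.

Let $dK_t=(a_t-\delta K_t)\,dt$ with $K_0=0$ and $a$ progressively measurable and square integrable. Integration by parts gives, for $s\le T$,

$$
\mathbb E\int_0^sa_t(Y_t-c_I)\,dt=\mathbb E\big[K_s(Y_s-c_I)\big]+\mathbb E\int_0^sK_t\,p(t,X_t)\,dt.\tag{3}
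$$

A progressively measurable $v$ with values in $[-S,S]$ is *admissible* if (1) has a square integrable solution. That solution is unique. Indeed, applying (3) to two solutions with $K=X-X'$ and subtracting gives $\mathbb E\int_0^T(Y_t-Y_t')^2dt\le0$, since $p$ is non-increasing in $x$. The cost under commitment is $J^*=\inf J(v)$, taken over admissible $v$.

### 2.2 The Extended HJB System

The extended HJB system of [5, Section 3.2] can be written as

$$
\begin{cases}
\mathcal LV+\lambda(D_t-x)^2+\hat\alpha\hat v=0, & V(T,x)=0,\\
\mathcal L\phi-\delta\phi+P(t,x)-c_p=0, & \phi(T,x)=\gamma,
\end{cases}\tag{4}
$$

where

$$
\mathcal L=\partial_t+(\hat\alpha-\delta x)\partial_x+\nu\partial_{xx},\qquad
\hat\alpha=\frac{\phi-c_I+\hat v}{2c},\qquad
\hat v=(-S)\vee\frac{c_I-V_x-\phi}{2}\wedge S .
$$

The subsidy $\hat v$ attains the minimum in

$$
H(V_x,\phi)=\min_{|v|\le S}\frac{(\phi-c_I+v)(V_x+v)}{2c}.
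$$

Thus the planner optimises with the producers' valuation $\phi$ taken as given, and $\phi$ correctly anticipates her policy. We call $\hat v$ a *time-consistent subsidy*.

**Definition 1.** A (classical) solution of (4) is a pair $V,\phi\in C^{1,2}([0,T)\times\mathbb R)$ satisfying (4), such that $V,V_x,\phi$ are continuous on $[0,T]\times\mathbb R$, $\phi$ is bounded, and $V,V_x$ have polynomial growth.

Our estimates hold for every solution, so we do not need uniqueness. The following facts come from standard arguments.

**Proposition 3.** *Under Assumption 1, the system (4) has a solution for all $c>0$ and $S\ge0$. Every solution satisfies $|\phi-c_I|\le S_0$, $\phi_x\le0$ and $V_x\in C^{1,2}([0,T)\times\mathbb R)$.*

*Proof.* (i) Let $\mathcal K$ be the closed convex set of continuous pairs $(\varphi,v)$ with $|\varphi-c_I|\le S_0$ and $|v|\le S$, under locally uniform convergence. Given such a pair, replace $\hat v$ by $v$ and $\hat\alpha$ by $(\varphi-c_I+v)/(2c)$ in (4). The two equations become linear, and their coefficients are bounded in the variable $e^{\delta t}x$.

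They have unique solutions of polynomial growth in $W^{1,2}_{4,\mathrm{loc}}$, given by the Feynman-Kac formula. In particular, $|\phi-c_I|\le S_0$ and $V$ has at most quadratic growth, uniformly over $\mathcal K$. The local $W^{1,2}_4$ estimates and the Sobolev embedding [15, Chapters II and IV] bound $\phi$ and $V_x$ in a Hölder norm on $[0,T]\times[x-1,x+1]$. These bounds are uniform over $\mathcal K$ and polynomial in $x$.

The map $(\varphi,v)\mapsto\big(\phi,(-S)\vee\frac12(c_I-V_x-\phi)\wedge S\big)$ therefore sends $\mathcal K$ into a compact subset of itself. It is continuous, by the same bounds and uniqueness for the linear equations. The Schauder-Tychonoff theorem gives a fixed point. Its coefficients are locally Hölder, so it is a classical solution.

(ii) For any solution, $\hat\alpha$ is bounded and, for $t<T$, locally Lipschitz in $x$. The diffusion associated with $\mathcal L$ is thus well defined and non-decreasing in its starting point. Along it, $\phi$ is given by (2). This proves $|\phi-c_I|\le S_0$ and $\phi_x\le0$.

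(iii) We have $V_t+\nu V_{xx}=\delta xV_x-\lambda(D_t-x)^2-H(V_x,\phi)$, and $H$ has a Lipschitz gradient. Interior Schauder estimates show that $V_{xx}$ is locally Hölder. The $x$-derivative of the right-hand side is then locally Hölder as well, and a second application gives $V_x\in C^{1,2}$. ∎

Let $\hat X$ be the diffusion associated with $\mathcal L$, started from $\xi_0$. By Itô's formula, the subsidy $\hat v(t,\hat X_t)$ is admissible, with $Y_t=\phi(t,\hat X_t)$, and its cost is $\hat J:=V(0,\xi_0)$.

## 3 The Small Adjustment Cost Limit

Assumptions 1 and 2 are in force from now on. We set

$$
\varepsilon=c^{1/4},\qquad T_\varepsilon=\begin{cases}T-\varepsilon,&\gamma\ne c_I,\\ T,&\gamma=c_I.\end{cases}
$$

All estimates are for sufficiently small $c$. The threshold and the positive constants $C$ depend on the other data, but not on $c$ or on the solution of (4).

### 3.1 The Efficient Capacity and the Pigouvian Subsidy

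The function $G(t,x)=p(t,x)+2\lambda(D_t-x)$ is Lipschitz and decreases in $x$ with slope at most $-2\lambda$. It therefore has a unique zero $x_t^*$, which is Lipschitz in $t$.

**Definition 2.** The *efficient capacity* is $x^*$. The *Pigouvian subsidy* is

$$
\bar v_t=(c_I-\gamma)e^{-\delta(T-t)}+2\lambda\int_t^Te^{-\delta(s-t)}(D_s-x_s^*)\,ds .
$$

The capacity $x_t^*$ maximises $\int_0^xp(t,y)\,dy-\lambda(D_t-x)^2$, which is market surplus less the imbalance penalty. Transfers play no part in this criterion. The subsidy $\bar v$ pays each new unit its marginal effect on future imbalances, and refunds the part of the installation cost that is lost at time $T$.

We work with the variables

$$
z=x-x_t^*,\qquad \psi=\phi-c_I+\bar v,\qquad u=\phi-c_I-V_x,\qquad \beta=\frac{u}{2c}-\hat\alpha,
$$

and put $\pi=P(t,x)-P(t,x_t^*)$ and $\Lambda=2\lambda+L$. Then

$$
G=\pi-2\lambda z,\qquad z\pi\le0,\qquad |\pi|\le\min(L|z|,P_{cap}),\qquad \psi_x\le0.\tag{5}
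$$

The gradient of $H$ at $(V_x,\phi)$ is $(\hat\alpha,-\beta)$. Differentiating the equation for $V$ thus gives $\mathcal LV_x=\delta V_x+\beta\phi_x+2\lambda(D_t-x)$. Since $\bar v'=\delta\bar v+p(t,x_t^*)$, we obtain

$$
\mathcal L\psi=\delta\psi-\pi,\qquad \mathcal Lu=\delta u-\beta\psi_x-G,\qquad \mathcal Lz=\hat\alpha-\delta z-r.\tag{6}
$$

Here $r=\dot x^*+\delta x^*$ is bounded, $\psi(T,\cdot)=0$ and $u(T,\cdot)=\gamma-c_I$. The Feynman-Kac formula gives

$$
\psi(t,x)=\mathbb E_{t,x}\int_t^Te^{-\delta(s-t)}\pi(s,\hat X_s)\,ds,\qquad |\psi(t,x)|\le P_{cap}(T-t).\tag{7}
$$

The rate $\hat\alpha$ is the projection of $u/(4c)$ on the interval with endpoints $(\phi-c_I\pm S)/(2c)$. With $\eta=2(S-S_0)>0$, this interval contains $[-\eta/(4c),\eta/(4c)]$. Hence $\hat\alpha$ and $\beta$ have the sign of $u$, and

$$
\frac{\min(|u|,\eta)}{4c}\le|\hat\alpha|\le\min\Big(\frac{|u|}{4c},\frac Sc\Big),\qquad |\beta|\le\frac{|u|}{2c},\qquad \beta=\hat\alpha=\frac u{4c}\ \text{ if }|u|\le\eta.\tag{8}
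$$

Relations (5)–(8) keep their form when $z,\psi,u,\hat\alpha,\beta,\pi,G,r$ all change sign and the space direction is reversed. We refer to this as *symmetry*.

Differential inequalities below hold almost everywhere. The auxiliary functions of one variable that we use are $C^1$ with Lipschitz derivative, so Itô's formula applies to them.

### 3.2 The Direction of Installation

We first show that, outside a band of width $O(\varepsilon)$, installation is directed towards $x^*$.

**Lemma 4.** *There is a constant $B$ such that, for $t\le T_\varepsilon$,*

$$
zu\le0\ \text{ if }|z|\ge B\varepsilon,\qquad |u|\le C\varepsilon^2(|z|+\varepsilon)+C\varepsilon^4z^2,\qquad |\hat\alpha|\le C\,\frac{|z|+\varepsilon}{\varepsilon^2}.
$$

*Proof.* We construct an upper barrier for $w=-u$.

(i) *The barrier.* Let $A=\max(1,\sqrt{8\Lambda},4\Lambda/\eta)$, and let $B\ge2$ be a constant to be chosen. Put

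$$
\tau=T-t,\qquad \tau_1=\frac{A\varepsilon^2}{2\lambda},\qquad \mu=\varepsilon^{-3/2},\qquad h_0=|c_I-\gamma|+P_{cap}+1 .
$$

If $\gamma\ne c_I$, define

$$
a(\tau)=\min(2\lambda\tau,A\varepsilon^2),\qquad
h(\tau)=\begin{cases}h_0e^{(\delta+1)\tau},&\tau\le\tau_1,\\ \max\big(h(\tau_1)e^{-\mu(\tau-\tau_1)},AB\varepsilon^3\big),&\tau>\tau_1.\end{cases}
$$

If $\gamma=c_I$, take $a\equiv A\varepsilon^2$ and $h\equiv AB\varepsilon^3$. In both cases $AB\varepsilon^3\le h\le2h_0$, and $(a,h)=(A\varepsilon^2,AB\varepsilon^3)$ for $t\le T_\varepsilon$.

Define $\rho$ by $\rho(0)=0$ and $\rho'(\theta)=\min(\theta^+/\varepsilon^3,1)$. Then $(\theta-\varepsilon^3/2)^+\le\rho(\theta)\le\theta^+$ and $\rho''\le\varepsilon^{-3}$. Set

$$
U=\rho(\theta)+A\varepsilon^4(z^+)^2,\qquad \theta=a(\tau)z+h(\tau).
$$

We have $w\le U$ at time $T$.

(ii) *The inequality to be checked.* On the set $\{w>U\}$, both $\hat\alpha$ and $\beta$ are negative. By (5) and (6),

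$$
\mathcal Lw=\delta w+\beta\psi_x+G\ge G
$$

there. We shall show that $\mathcal LU\le G$ on this set.

At its points with $z\ge0$, we have $w\ge\varepsilon^3$, so $|\hat\alpha|\ge1/(4\varepsilon)\ge2|r|$. Also $-az\le h$ wherever $\rho'(\theta)>0$. Therefore

$$
\mathcal LU-G\le\rho'(\theta)\big(-a'z-h'+\delta h-a|\hat\alpha|\big)-A\varepsilon^4z^+|\hat\alpha|+2\lambda z+\min(Lz^+,P_{cap})+C_0\varepsilon.\tag{9}
$$

Here $a',h'$ are derivatives in $\tau$, and $C_0\varepsilon$ bounds $\nu A^2\varepsilon+A\varepsilon^2|r|+2\nu A\varepsilon^4$. The constant $C_0$ does not depend on $B$, so we may fix $B$ with $\lambda B\ge\Lambda+C_0$.

(iii) *The case $\gamma\ne c_I$ and $\tau<\tau_1$.* Here $a'=2\lambda$ and $h'-\delta h\ge h_0$. The right-hand side of (9) is thus at most

$$
(1-\rho')\,2\lambda z-\rho'h_0+P_{cap}+C_0\varepsilon .
$$

If $\rho'<1$, then $az<\varepsilon^3-h\le-1/2$, which gives $2\lambda z\le-\lambda/(A\varepsilon^2)\le-h_0$. In all cases, the expression is at most $-h_0+P_{cap}+C_0\varepsilon\le0$.

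(iv) *The remaining times.* Now $a=A\varepsilon^2$, and

$$
-h'+\delta h\le2\mu h\le\frac{\lambda h}a,\qquad 2\lambda z+Lz^+\le\frac{\Lambda\theta^+-2\lambda h}{a},\qquad \frac ha\ge B\varepsilon .
$$

By (9) and the choice of $B$,

$$
\mathcal LU-G\le\frac{\Lambda\theta^+}{a}-\rho'(\theta)\,a|\hat\alpha|-\Lambda\varepsilon .
$$

This is non-positive if $\theta\le\varepsilon^3$. It is also non-positive if $\theta>\varepsilon^3$ and $w\le\eta$, because then $\rho'=1$, $w>\theta/2$ and

$$
a|\hat\alpha|\ge\frac{a\theta}{8\varepsilon^4}=\frac{A^2\theta}{8a}\ge\frac{\Lambda\theta}a .
$$

If $\theta>\varepsilon^3$ and $w>\eta$, then $|\hat\alpha|\ge\eta/(4\varepsilon^4)$, and (9) gives directly

$$
\mathcal LU-G\le4h_0\varepsilon^{-3/2}-\frac{A\eta}{4\varepsilon^2}+\Big(\Lambda-\frac{A\eta}4\Big)z^++C_0\varepsilon\le0 .
$$

(v) *Conclusion.* Suppose that $w>U$ at some point. Start $\hat X$ there, and stop it when $w-U$ reaches zero, which happens by time $T$. The stopped process $w-U$ is a submartingale, since $w-U$ has polynomial growth and $\sup_s|\hat X_s|$ has all moments. This is a contradiction. Thus, for $t\le T_\varepsilon$,

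$$
-u\le A\varepsilon^2(z+B\varepsilon)^++A\varepsilon^4(z^+)^2 .
$$

Together with symmetry, this proves the first two assertions. The third follows from (8), using $|\hat\alpha|\le|u|/(4c)$ if $\varepsilon^2|z|\le1$ and $|\hat\alpha|\le S/c$ otherwise. ∎

### 3.3 The Coase Property

Lemma 4 does not prevent the planner from approaching $x^*$ slowly, which is how a monopolist would retain her market power. In (6), this possibility is represented by the damping term $\beta\psi_x$, for which we have no useful bound. The next lemma removes that term by changing the drift.

**Lemma 5.** *There are functions $F$ and $b$ on $[0,T_\varepsilon]\times\mathbb R$, with $b$ locally Lipschitz in $x$ for $t<T$, such that*

$$
0\le b\le\frac1{2\varepsilon},\qquad \psi-C\varepsilon z^2\le F\le\psi+\varepsilon^3,\qquad (\mathcal L-b\,\partial_x-\delta)F\ge\lambda z^--C\varepsilon .
$$

*Proof.* (i) *Construction.* Let $\zeta(z)$ be a smooth function with values in $[0,1]$, equal to $1$ for $z\le-2B\varepsilon$ and to $0$ for $z\ge-B\varepsilon$, with $|\zeta'|\le C/\varepsilon$ and $|\zeta''|\le C/\varepsilon^2$. Put

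$$
\chi=\zeta^2,\qquad \omega=\exp(-u/\varepsilon^3),\qquad N=\Lambda^2/\lambda,
$$

and define

$$
F=\psi+\varepsilon^3\chi\omega-N\varepsilon(z^-)^2,\qquad b=\chi\omega\beta .
$$

By Lemma 4, $u\ge0$ on the support of $\chi$. There $\omega\le1$ and $u\omega\le\varepsilon^3$. With (8), this gives the bounds on $b$ and $F$.

(ii) *Cancellation.* Write $\tilde{\mathcal L}=\mathcal L-b\,\partial_x-\delta$. From (6),

$$
\begin{aligned}
\tilde{\mathcal L}\psi&=-\pi-b\psi_x,\\
\tilde{\mathcal L}(\varepsilon^3\chi\omega)&=b\psi_x+\chi\omega G+\mathbf I+\mathbf{II},\\
\tilde{\mathcal L}\big(-N\varepsilon(z^-)^2\big)&\ge2N\varepsilon z^-(\hat\alpha-b)-C\varepsilon(1+z^-),
\end{aligned}
$$

where

$$
\mathbf I=\omega\Big(\frac{\nu}{\varepsilon^3}(\zeta u_x)^2+(b\zeta-4\nu\zeta')\,\zeta u_x\Big),\qquad
\mathbf{II}=\varepsilon^3\omega(\mathcal L\chi-b\chi')-\delta\chi\omega(u+\varepsilon^3).
$$

Both terms vanish off the support of $\chi$. Completing the square, which is possible because $\nu>0$, gives

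$$
\mathbf I\ge-\frac{\varepsilon^3}{4\nu}(b\zeta-4\nu\zeta')^2\ge-C\varepsilon .
$$

For $|z|\le2B\varepsilon$, Lemma 4 gives $|\hat\alpha|\le C/\varepsilon$. Hence $|\mathcal L\chi|\le C/\varepsilon^2$ and $|\mathbf{II}|\le C\varepsilon$. When the three lines are added, the terms $b\psi_x$ cancel, leaving

$$
\tilde{\mathcal L}F\ge\mathbf{III}-C\varepsilon(1+z^-),\qquad \mathbf{III}=-\pi+\chi\omega G+2N\varepsilon z^-(\hat\alpha-b).
$$

(iii) *The main term.* It suffices to prove $\mathbf{III}\ge\frac32\lambda z^--C\varepsilon$. For $z\ge0$, we have $\mathbf{III}=-\pi\ge0$. For $-2B\varepsilon\le z<0$, both $z^-$ and each term of $\mathbf{III}$ are $O(\varepsilon)$.

For $z<-2B\varepsilon$, we have $\chi=1$, $G=\pi+2\lambda z^-$ and $\pi\le Lz^-$. So

$$
\mathbf{III}\ge z^-\big(2\lambda-\Lambda(1-\omega)+2N\varepsilon(\hat\alpha-b)\big).
$$

If $u\le\eta$, then (8) and the inequality $u/\varepsilon^3\ge1-\omega$ give

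$$
\hat\alpha-b=\frac{u(1-\omega)}{4\varepsilon^4}\ge\frac{(1-\omega)^2}{4\varepsilon}.
$$

If $u>\eta$, the same lower bound holds because $\hat\alpha-b\ge\eta/(4\varepsilon^4)-1/(2\varepsilon)$. Finally,

$$
2\lambda-\Lambda(1-\omega)+\frac N2(1-\omega)^2\ge2\lambda-\frac{\Lambda^2}{2N}=\frac32\lambda .\qquad∎
$$

We can now prove the main result. Write $Z_t=\hat X_t-x_t^*$.

**Theorem 6.** *Under Assumptions 1 and 2, there are $C,c_0>0$ such that every solution of (4) with $c\le c_0$ has the following properties.*

*(a) For $t\le T_\varepsilon$ and $x\in\mathbb R$,*

$$
|\hat v(t,x)-\bar v_t|+|\phi(t,x)-c_I+\bar v_t|\le Cc^{1/4}(1+x^2).
$$

*(b) The capacity satisfies*

$$
C^{-1}c^{1/4}\le\mathbb E\int_0^{T_\varepsilon}|\hat X_t-x_t^*|\,dt\le Cc^{1/4}.
$$

*(c) The rate in (a) is attained when $x^*$ lies at the corner of a price cap. More precisely, if $\pi=0$ for $z\le0$ and $\pi\le-\kappa\min(z,1)$ for $z\ge0$, with $\kappa>0$, then $\hat v(0,\xi_0)-\bar v_0\ge C^{-1}c^{1/4}$.*

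*Proof.* (i) *Upper bounds.* Fix $(t,x)$ with $t\le T_\varepsilon$. Let $\tilde X$ start from $x$ at time $t$ and solve

$$
d\tilde X_s=\big((\hat\alpha-b)(s,\tilde X_s)-\delta\tilde X_s\big)\,ds+\sigma\,dW_s .
$$

Since $b\ge0$, the comparison theorem gives $\tilde X\le\hat X$ when both start from $(t,x)$. In particular, $(\tilde X_s-x_s^*)^-\ge Z_s^-$.

By (7), $F(T_\varepsilon,\cdot)\le C\varepsilon$. Apply Itô's formula to $e^{-\delta(s-t)}F(s,\tilde X_s)$, with $F$ as constructed in Lemma 5. Localisation is justified by the quadratic growth of $F$. We obtain

$$
\psi(t,x)+\lambda e^{-\delta T}\,\mathbb E_{t,x}\int_t^{T_\varepsilon}Z_s^-\,ds\le C\varepsilon(1+z^2).
$$

By symmetry,

$$
-\psi(t,x)+\lambda e^{-\delta T}\,\mathbb E_{t,x}\int_t^{T_\varepsilon}Z_s^+\,ds\le C\varepsilon(1+z^2).
$$

These inequalities bound $|\psi|$, and their sum gives the upper bound in (b). Part (a) follows because

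$$
\hat v-\bar v=-\psi+2c\hat\alpha,\qquad |2c\hat\alpha|\le C\varepsilon^2(|z|+\varepsilon).\tag{10}
$$

(ii) *Lower bounds.* By Markov's inequality, there is $R\ge1$, independent of $c$, such that

$$
\mathbb E\int_0^{T_\varepsilon}\mathbf 1_{\{Z_t\ge-R\varepsilon\}}\,dt\ge T/2 .
$$

By Lemma 4, $|\mathcal Lz|\le C_1/\varepsilon$ for $-(R+1)\varepsilon\le z\le2\varepsilon$. Choose an integer $n\ge3$ with $\nu(n-1)\ge C_1(R+2)+1$. Let $g\in C^2(\mathbb R)$ satisfy $g(y)=((y+R+1)^+)^n$ for $y\le1$ and $g(y)=0$ for $y\ge2$. Then

$$
\varepsilon^2\mathcal L\big[g(z/\varepsilon)\big]\ge(\nu g''-C_1|g'|)(z/\varepsilon)\ge\mathbf 1_{\{z\ge-R\varepsilon\}}-C\,\mathbf 1_{\{z\ge\varepsilon\}} .
$$

As $g$ is bounded, the expected integral of the left-hand side along $\hat X$ is $O(\varepsilon^2)$. Hence

$$
\mathbb E\int_0^{T_\varepsilon}\mathbf 1_{\{Z_t\ge\varepsilon\}}\,dt\ge C^{-1}.
$$

This proves the lower bound in (b). Under the hypothesis of (c), it also gives $\psi(0,\xi_0)\le-\varepsilon/C$ by (7), and (10) completes the proof. ∎

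**Remark 1.** When $\gamma\ne c_I$, a terminal layer has to be excluded from (a), since $\hat v(T,\cdot)=(c_I-\gamma)/2$ while $\bar v_T=c_I-\gamma$. Our constants are not uniform as $\sigma\to0$ or $S\downarrow S_0$, and we make no claim for $\sigma=0$ or $S\le S_0$.

## 4 The Value of Commitment

### 4.1 Comparison with a Committed Planner

Let $X^0$ be the capacity without any installation, so that $dX_t^0=-\delta X_t^0dt+\sigma dW_t$ and $X_0^0=\xi_0$. Define

$$
\Pi_t(x)=\lambda(D_t-x)^2-(x-X_t^0)\,p(t,x),\qquad
\Delta=\mathbb E\int_0^T\Big(\Pi_t(x_t^*)-\min_x\Pi_t(x)\Big)dt .
$$

The quantity $\Pi_t(x)$ is the running cost of a planner who owns the added capacity and collects its margin. The equivalence between selling under commitment and renting goes back to [4, 6]. Here it follows from $v=2c\alpha+c_I-Y$ and (3): for every admissible $v$ and $s\le T$,

$$
\mathbb E\int_0^s\big(\lambda(D_t-X_t)^2+\alpha_tv_t\big)dt
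=\mathbb E\int_0^s\big(\Pi_t(X_t)+2c\alpha_t^2\big)dt-\mathbb E\big[(X_s-X_s^0)(Y_s-c_I)\big].\tag{11}
$$

**Theorem 7.** *Let Assumptions 1 and 2 hold, and choose any solution of (4) for each $c$. Then*

$$
\liminf_{c\to0}\,(\hat J-J^*)\ge\Delta,
$$

*and $\Delta>0$ unless $P$ is independent of $x$. If $\gamma=c_I$, then $\hat J-J^*\to\Delta$ and*

$$
\lim_{c\to0}\hat J=\lambda\int_0^T(D_t-x_t^*)\big(D_t+x_t^*-2\xi_0e^{-\delta t}\big)\,dt.\tag{12}
$$

*Proof.* (i) *Positivity.* Since $p(t,x_t^*)=2\lambda(x_t^*-D_t)$,

$$
\Pi_t(x_t^*)-\Pi_t(x)=(x-X_t^0)\,\pi(t,x)-\lambda(x-x_t^*)^2.\tag{13}
$$

If $P$ depends on $x$, there is an $x$ with $\pi(t,x)\ne0$ on an interval of positive times. At those times $X_t^0$ is a non-degenerate Gaussian variable, so (13) is positive with positive probability. Hence $\Delta>0$.

(ii) *The terminal layer.* Put $s=T_\varepsilon$. Consider an admissible $v$ such that $v_t=\hat v(t,X_t)$ and $Y_t=\phi(t,X_t)$ for $t\ge s$. Its expected cost after time $s$ is $\mathbb EV(s,X_s)$.

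At time $s$, (7) and Lemma 4 give $|\psi|\le C\varepsilon$ and $|V_x+\bar v_s|=|\psi-u|\le C\varepsilon(1+z^2)$. Thus

$$
V(s,X_s)=V(s,x_s^*)-\bar v_s(X_s-x_s^*)+O\big(\varepsilon(1+|X_s|^3)\big),\qquad Y_s-c_I=-\bar v_s+O(\varepsilon).
$$

On combining these with (11), the terms linear in $X_s$ cancel, and

$$
J(v)=\Theta_c+\mathbb E\int_0^{s}\big(\Pi_t(X_t)+2c\alpha_t^2\big)dt+O\big(\varepsilon(1+\mathbb E|X_s|^3)\big).\tag{14}
$$

The constant $\Theta_c=V(s,x_s^*)+\bar v_s(x_s^*-\mathbb EX_s^0)$ does not depend on $v$, and it vanishes if $\gamma=c_I$.

We shall also use that $X\mapsto\mathbb E\int_0^T\Pi_t(X_t)dt$ is continuous on $L^2(dt\otimes d\mathbb P)$. This follows from $|\Pi_t(x)-\Pi_t(y)|\le C(1+|x|+|y|+|X_t^0|)|x-y|$.

(iii) *The time-consistent cost.* By Lemma 4, $z\hat\alpha\le C$ for $t\le T_\varepsilon$. Hence $\mathcal Lz^4\le C(1+z^4)$, and Grönwall's inequality gives $\sup_{t\le T_\varepsilon}\mathbb EZ_t^4\le C$. Interpolating with Theorem 6(b), and using Lemma 4 again, we find

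$$
\mathbb E\int_0^{T_\varepsilon}Z_t^2\,dt\to0,\qquad c\,\mathbb E\int_0^{T_\varepsilon}\hat\alpha(t,\hat X_t)^2dt\le C\,\mathbb E\int_0^{T_\varepsilon}(Z_t^2+\varepsilon^2)\,dt\to0 .
$$

By (14),

$$
\hat J-\Theta_c\to\mathbb E\int_0^T\Pi_t(x_t^*)\,dt,
$$

and this limit equals the right-hand side of (12).

(iv) *A committed policy.* Fix a bounded progressively measurable process $\alpha$. Let $X$ have installation rate $\alpha$ before $T_\varepsilon$ and $\hat\alpha(t,X_t)$ from then on. Define $Y$ by (2), and put $v=2c\alpha+c_I-Y$ before $T_\varepsilon$ and $v=\hat v(t,X_t)$ from then on.

Before $T_\varepsilon$, we have $|v|\le S_0+2c\|\alpha\|_\infty\le S$ for small $c$. So $v$ is admissible and of the form considered in (ii). Writing $X^\alpha$ for the capacity driven by $\alpha$ on all of $[0,T]$, we obtain

$$
\limsup_{c\to0}\,(J^*-\Theta_c)\le\mathbb E\int_0^T\Pi_t(X_t^\alpha)\,dt .
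$$

The processes $X^\alpha-X^0$ are dense among square integrable progressively measurable processes. Indeed, for bounded $k$, the solution of $\dot K=n(k-K)$, $K_0=0$, has bounded rate $\dot K+\delta K$ and converges to $k$ in $L^2$ as $n\to\infty$.

The smallest minimiser of $\Pi_t$ is a Borel function of $(t,X_t^0)$ with at most linear growth. Approximating it gives

$$
\limsup_{c\to0}\,(J^*-\Theta_c)\le\mathbb E\int_0^T\min_x\Pi_t(x)\,dt .
$$

With (iii), this proves the first assertion.

(v) *Equality.* If $\gamma=c_I$, then (11) with $s=T$ gives $J^*\ge\mathbb E\int_0^T\min_x\Pi_t(x)\,dt$. Since $\Theta_c=0$, the remaining assertions follow from (iii) and (iv). ∎

### 4.2 Comparison with No Intervention

By (12), a small correction of the market outcome has a first-order cost, because the subsidy is also paid on capacity that would have been built without it. The imbalance that it corrects has only a second-order cost.

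**Corollary 8.** *Let Assumptions 1 and 2 hold with $\gamma=c_I$, and let $P$ and $D$ be independent of time. Suppose that $p(x^\circ)=0$ and $p'(x^\circ)<0$ at some $x^\circ>\xi_0$. Then $J(0)\to\lambda T(D-x^\circ)^2$ as $c\to0$, and*

$$
\lim_{D\downarrow x^\circ}\ \lim_{c\to0}\ \frac{\hat J}{J(0)}=+\infty .
$$

*Proof.* (i) By Proposition 3 with $S=0$, the subsidy $v\equiv0$ is admissible, and its installation rate $\alpha$ is a non-increasing function of the capacity $X$. The function $\Gamma(x)=-\int_{x^\circ}^xp(y)\,dy$ is convex, and

$$
C^{-1}\min\big(|x-x^\circ|^2,|x-x^\circ|\big)\le\Gamma(x)\le C|x-x^\circ|^2 .
$$

Let $\alpha'$ be another square integrable rate, with capacity $X'$. Convexity, the identity $2c\alpha=Y-c_I$ and (3) give

$$
\mathbb E\int_0^T\big(c\alpha'^2+\Gamma(X')-c\alpha^2-\Gamma(X)\big)dt\ge\mathbb E\int_0^T\big((Y-c_I)(\alpha'-\alpha)-p(X)(X'-X)\big)dt=0 .
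$$

Take $\alpha'=\delta X'-(X'-x^\circ)/\sqrt c$. Then $X'-x^\circ$ is an Ornstein-Uhlenbeck process with rate $c^{-1/2}$, and we obtain

$$
\mathbb E\int_0^T\big(c\alpha_t^2+\Gamma(X_t)\big)dt\le C\sqrt c.\tag{15}
$$

In particular, $X\to x^\circ$ in $dt\otimes d\mathbb P$-measure.

(ii) We next bound the fourth moments of $X$. Let $m_t=\mathbb EX_t-x^\circ$, so that $\dot m=\mathbb E\alpha-\delta m-\delta x^\circ$. By Jensen's inequality and (15), $\int_0^T(|m_t|-1)^+dt\le C\sqrt c$. Moreover,

$$
\frac d{dt}\big((|m|-1)^+\big)^{3/2}\le\frac32\big((|m|-1)^+\big)^{1/2}\big(|\mathbb E\alpha|+\delta|x^\circ|\big).
$$

The Cauchy-Schwarz inequality and (15) now show that $m$ is bounded uniformly in $c$.

Let $X''$ be an independent copy of $X$. Since the drift is non-increasing, Itô's formula gives

$$
\mathbb E(X_t-\mathbb EX_t)^4\le\mathbb E(X_t-X_t'')^4\le12\sigma^4t^2 .
$$

Thus $X$ is bounded in $L^4$, and so converges to $x^\circ$ in $L^2$. This proves the limit of $J(0)$.

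(iii) Put $\kappa=-p'(x^\circ)$ and $d=D-x^\circ>0$. Then $x^\circ<x^*<D$, and $D-x^*\sim\kappa d/(\kappa+2\lambda)$ as $d\downarrow0$. By (12),

$$
\lim_{c\to0}\frac{\hat J}{J(0)}\ge\frac{2(D-x^*)(x^\circ-\xi_0)}{d^2},
$$

which tends to infinity as $d\downarrow0$. ∎

**Remark 2.** In [5], the system (4) is presented both as the solution of the planner's minimisation problem and as a game between planners at different dates. We have used only the second reading, and the two differ. By Theorem 7, already for $\gamma=0$, the value $V(0,\xi_0)$ exceeds the infimum over adapted subsidies when $c$ is small and $P$ depends on $x$. By Corollary 8, for $\gamma=c_I$ it can also exceed the infimum over Lipschitz feedbacks, since $v\equiv0$ is one of them.

**Example 1 (Solar Photovoltaic Technology).** Take the following parameters from [5]: $\gamma=0$, $T=1$, $c_p=5.65$, $c_I=37.35$, $\delta=0.005$, $D=1500$, $\lambda=0.5$ and $S=500$. The price is

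$$
P(x)=\min\Big(300,\ 30+\frac{27500}{x-D}\Big)\ \text{ for }x>D,\qquad P(x)=300\ \text{ for }x\le D .
$$

Here $S_0\approx331.5$, so Assumption 2 holds. Solving $G=0$ gives

$$
x^*\approx1678.35,\qquad \bar v_0\approx-140.7 .
$$

As $c\to0$, the time-consistent planner therefore opens with a tax of about $141$, whatever the initial capacity. She does so even from the shortage $\xi_0=1000$, and capacity still overshoots demand. For this initial capacity, evaluating (13) at the corner $x\approx1601.85$ of the price cap gives $\Delta>6.7\times10^4$.

For one value of $\lambda$, approximately $1.444$, the efficient capacity lies at that corner. Theorem 6(c) then shows that the rate $c^{1/4}$ for the subsidy is attained by this price function. These statements concern the limit $c\to0$; we do not claim that they describe the simulations of [5], where $c=1$.

## References

[1] Alasseur, C., Basei, M., Bertucci, C., Cecchin, A.: A mean field model for the development of renewable capacities. Math. Financ. Econ. 17 (2023)

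[2] Bensoussan, A., Frehse, J.: Regularity Results for Nonlinear Elliptic Systems and Applications. Springer (2002)

[3] Björk, T., Khapko, M., Murgoci, A.: On time-inconsistent stochastic control in continuous time. Finance Stoch. 21 (2017)

[4] Bulow, J.: Durable-goods monopolists. J. Polit. Econ. 90 (1982)

[5] Campi, L., Wu, Z.: Mean field games for renewable energy development. arXiv:2603.23156 (2026)

[6] Coase, R.: Durability and monopoly. J. Law Econ. 15 (1972)

[7] DeMarzo, P., He, Z.: Leverage dynamics without commitment. J. Finance 76 (2021)

[8] Driskill, R.: Durable-goods monopoly, increasing marginal cost and depreciation. Economica 64 (1997)

[9] Dumitrescu, R., Pang, X., Tan, X., Tankov, P.: Optimal subsidy schemes for renewable energy: Stackelberg mean-field game of timing with heterogeneous producers. arXiv:2612.29709 (2026)

[10] Gul, F., Sonnenschein, H., Wilson, R.: Foundations of dynamic monopoly and the Coase conjecture. J. Econ. Theory 39 (1986)

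[11] Kahn, C.: The durable goods monopolist and consistency with increasing costs. Econometrica 54 (1986)

[12] Karp, L.: Depreciation erodes the Coase conjecture. Eur. Econ. Rev. 40 (1996)

[13] Karp, L., Perloff, J.: Why industrial policies fail: limited commitment. Int. Econ. Rev. 36 (1995)

[14] Kydland, F., Prescott, E.: Rules rather than discretion: the inconsistency of optimal plans. J. Polit. Econ. 85 (1977)

[15] Ladyženskaja, O., Solonnikov, V., Ural'ceva, N.: Linear and Quasi-linear Equations of Parabolic Type. American Mathematical Society (1968)

[16] Lü, Q., Ma, B., Wang, H.: Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784 (2026)

[17] Moreau, L., Muhle-Karbe, J., Soner, H.M.: Trading with small price impact. Math. Finance 27 (2017)

[18] Ortner, J.: Durable goods monopoly with stochastic costs. Theor. Econ. 12 (2017)

[19] Wang, H., Yong, J., Zhou, C.: Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions. arXiv:2209.08994 (2022)

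[20] Xing, H., Žitković, G.: A class of globally solvable Markovian quadratic BSDE systems and applications. Ann. Probab. 46 (2018)
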